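# Edge statistics and extreme momenta of trapped fermions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Doussal, Majumdar and Schehr found multicritical edge statistics for the momenta of free fermions in a one-dimensional trap $V\sim x^{2n}$, and left higher dimensions open. We treat every dimension $d$ in the semiclassical limit, for confining traps with a single quasi-homogeneous minimum and standard derivative bounds. Near the Fermi sphere we prove convergence to an explicit determinantal process, in every direction if the exponents of the minimum are equal or all at least $2$. For $d\ge2$ and $V\sim|x|^\alpha$, the largest momentum in the ground state has three behaviors. It is Fréchet distributed, with index $2\alpha+d+1$, if $\alpha$ is not an even integer. It is Gumbel distributed if $V$ is smooth and $\alpha=2$. If $V$ is smooth and $\alpha=4,6,\dots$, it has no limit law: it follows a modulated Gumbel law whose phase grows like $\ln(1/\hbar)$. A temperature on the edge scale restores the Gumbel law in smooth traps and leaves the Fréchet law unchanged.

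---

A trapped Fermi gas has two edges. Its density in space vanishes at the boundary of the cloud. Its density in momentum, which time-of-flight images record, vanishes on the Fermi sphere. Without interactions, positions and momenta both form determinantal processes, so the fluctuations at either edge can be studied exactly.

The spatial edge is well understood. It is described by the Airy kernel and its $d$-dimensional extension, for any smooth trap with nonzero slope at the edge. This was derived in [2] and proved in [3]. For $d\ge2$, the farthest fermion in an isotropic trap was found to follow the Gumbel law [4].

The momentum edge depends instead on the bottom of the trap. For $d=1$ and $V\sim x^{2n}$, Le Doussal, Majumdar and Schehr [1] derived a kernel built from the higher Airy function $\mathrm{Ai}_{2n+1}$, and related the largest momentum to the Painlevé II hierarchy. That relation was proved for all $n$ in [5] and extended to finite temperature in [6]. The same laws govern multicritical random partitions [7].

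Much less is known for $d\ge2$. The harmonic trap reduces to the spatial problem [4], and the bulk momentum density of power-law traps is computed in [8]. Ref. [1] closes by asking about $V=(x_1^2+x_2^2)^2$ and $V=x_1^2+x_2^4$. We know of no earlier result on the edge kernel or the largest momentum in these traps. Here we determine both, within a class that also contains non-integer exponents.

We set $D=-i\nabla$ and $H=\frac12\hbar^2|D|^2+V$ on $\mathbb R^d$. The Fermi energy is $\frac12$, so the Fermi sphere is $|p|=1$, and $\hbar\to0$. For $V=g|x|^\alpha$ this is equivalent, by scaling, to the large particle number limit of [1]. Given exponents $0<\alpha_1\le\dots\le\alpha_d$, write
$$\delta_rx=(r^{1/\alpha_i}x_i)_i,\qquad [x]=\sum_i|x_i|^{\alpha_i},\qquad \langle\beta\rangle=\sum_i\frac{\beta_i}{\alpha_i},\qquad Q=\sum_i\frac1{\alpha_i}.$$
We assume throughout:

- **(H1)** $V$ is continuous and $V(0)=0$. Off the origin it is smooth and positive, with $|\partial^\beta V|\le C_\beta[x]^{-\langle\beta\rangle}V$ for all $\beta$.
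- **(H2)** $V(x)\ge c[x]^\sigma$ for $[x]\ge1$, for some $c,\sigma>0$.
- **(H3)** As $r\to0$, $V_r(y):=V(\delta_ry)/r$ converges locally uniformly to a function $W$ that is positive off the origin.

Examples are $|x|^\alpha$ for any $\alpha>0$, $|x|^4+|x|^6$, and $x_1^2+x_2^4$.

The gas is grand canonical at temperature $\epsilon/b$, where $\epsilon$ is the edge scale defined below and $b\in(0,\infty]$ is fixed. Thus the momenta form the determinantal process of $f_b((H-\frac12)/\epsilon)$, with $f_b(E)=(1+e^{bE})^{-1}$. The ground state corresponds to $f_\infty=1_{(-\infty,0]}$.

Our first result concerns the edge process. For $v\ne0$ and $z\perp v$, define the improper integral
$$A_{v,z}(u)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{iut+i\Phi(z,t)}dt,\qquad \Phi(z,t)=\int_0^tW(z+t'v)\,dt'. \tag{1}$$

**Theorem 1.** *Let $|\omega|=1$, $\alpha=\min\{\alpha_i:\omega_i\neq0\}$ and $\epsilon=\hbar^{\alpha/(\alpha+1)}$. Let $v_i=\omega_i$ if $\alpha_i=\alpha$, and $v_i=0$ otherwise. Assume $2/\alpha_1<1+2/\alpha$, which holds if $\alpha=\alpha_1$ or $\alpha_1\ge2$. Then the kernel of the scaled momenta $k=\delta_\epsilon(p-\omega)/\hbar$ converges locally uniformly to*
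$$K(k,k')=\frac{|v|}{(2\pi)^{d-1}}\int_{v^\perp}dz\,e^{iz\cdot(k'-k)}\int du\,\frac{\overline{A_{v,z}(v\cdot k+u)}\,A_{v,z}(v\cdot k'+u)}{1+e^{-bu}}, \tag{2}$$
*and the point process converges in law. For $d=1$ and $\omega=1$, the probability that no momentum exceeds $1+\epsilon s$ tends to $\mathcal F(s)=\det(I-K)_{L^2(s,\infty)}$. If $W$ is not a polynomial, then $1-\mathcal F(s)\sim Cs^{-2\alpha-2}$ as $s\to\infty$, with $C>0$.*

For $d=1$ and $W=x^{2n}$ we have $A=\mathrm{Ai}_{2n+1}$, and (2) is the kernel of [1]. For $W=|x|^\alpha$ one gets the fractional Airy functions of [10], and a continuous family of laws $\mathcal F$. For $(x_1^2+x_2^2)^2$, Eq. (2) superposes the deformed kernels of [5]. For $x_1^2+x_2^4$ it superposes Airy kernels, except in the directions $(0,\pm1)$, where $\mathrm{Ai}_5$ appears.

We turn to the largest modulus $p_{\max}$ of the momenta, for $d\ge2$. From now on
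$$\alpha=\alpha_1,\qquad \epsilon=\hbar^{\alpha/(\alpha+1)},\qquad M=\hbar^{-d}\epsilon^{Q+1},\qquad\gamma=\alpha(Q+2)+1. \tag{3}$$
The number $M\ge\epsilon^{1-d}$ counts the edge cells on the Fermi sphere. We write $\bar\omega$ for $\omega$ with the components $\alpha_i>\alpha$ set to zero, and $d\omega$ for surface measure. Define
$$\rho_v(u)=\frac{|v|}{(2\pi)^{d-1}}\int_{v^\perp}dz\int_u^\infty|A_{v,z}(u')|^2du',\qquad \Lambda(s)=\int d\omega\int_s^\infty\rho_{\bar\omega}(u)\,du. \tag{4}$$

**Theorem 2.** *Let $d\ge2$, and let $V$ be smooth at the origin, so that $W$ is a polynomial.*

*(a) If $b=\infty$, then*
$$\sup_s\big|\mathrm{Prob}(p_{\max}\le1+\epsilon s)-e^{-M\Lambda(s)}\big|\to0. \tag{5}$$

*(b) If $b<\infty$, then $\mathrm{Prob}\big(p_{\max}\le1+\frac\epsilon b[\ln(MC_b/b)+t]\big)\to\exp(-e^{-t})$, where*
$$C_b=\int d\omega\int\frac{dy}{(2\pi)^d}\exp\Big(-\int_{-b/2}^{b/2}W(y+it'\bar\omega)\,dt'\Big). \tag{6}$$

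**Theorem 3.** *Let $d\ge2$ and $b\in(0,\infty]$. Suppose that $W$ is not a polynomial and that $\gamma>d+1$, which always holds if the exponents are equal. Then for $t>0$,*
$$\mathrm{Prob}\big(p_{\max}\le1+\hbar^{1-(d+1)/\gamma}\,t\big)\to\exp\Big(-\frac{t^{-\gamma}}\gamma\int\kappa(\bar\omega)\,d\omega\Big), \tag{7}$$
*where, with $\hat W(q)=\int e^{-iq\cdot y}W(y)\,dy$ in the sense of distributions,*
$$\kappa(v)=\frac1{(2\pi)^{2d}}\int_{v\cdot q\ge1}\frac{|\hat W(q)|^2}{(v\cdot q)^2}\,dq. \tag{8}$$
*The constant $\int\kappa(\bar\omega)\,d\omega$ is finite and positive.*

Algebraic momentum tails were previously found for hard walls [9]. In (7) they come from the singularity at the bottom of the well. For isotropic minima the two theorems give the following classification.

**Corollary.** *Let $d\ge2$, $b=\infty$ and $W=|x|^\alpha$.*

1. *If $\alpha$ is not an even integer, $\hbar^{-2\alpha/(2\alpha+d+1)}(p_{\max}-1)$ converges to a Fréchet law of index $2\alpha+d+1$.*
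2. *If $\alpha=2$ and $V$ is smooth, $p_{\max}$, centered and scaled, converges to the Gumbel law. The same holds for $V=x_1^2+x_2^4$ in $d=2$.*
3. *Let $\alpha=2n\ge4$, let $V$ be smooth, and put $\theta=\pi/2n$. There are $s_\hbar\to\infty$ and $\phi_\hbar\sim\cot\theta\,\ln M$ such that, for each $t$,*
$$\mathrm{Prob}\Big(p_{\max}\le1+\epsilon s_\hbar+\frac{\epsilon t}{2s_\hbar^{1/2n}\sin\theta}\Big)-G_{\phi_\hbar}(t)\to0, \tag{9}$$
$$G_\phi(t)=\exp\Big(-e^{-t}\big[1+(\sin\theta)^{\frac{d+3}2}\cos(t\cot\theta+\phi)\big]\Big). \tag{10}$$
*Every $G_\phi$ is a subsequential limit. No centering and scaling of $p_{\max}$ has a non-degenerate limit.*

For $(x_1^2+x_2^2)^2$ the bracket in (10) is $1+2^{-5/4}\cos(t+\phi)$. The laws $G_\phi$ are max-semistable [11]. They arise because the oscillations of the density tail, noticed in [1] for $d=1$, survive at leading order after the transverse integration.

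We briefly describe the method. As in [1], linearizing the kinetic energy gives a first-order operator, here $v\cdot D+W$, and (2) is its Fermi projector. The momentum density is the squared norm of a projected plane wave, so we only need to estimate single vectors. Theorems 2 and 3 need more than Theorem 1, because the maximum lies where the scaled density is about $1/M$. For singular minima we use first-order perturbation theory in the potential. For smooth minima we show that every semiclassical correction is small relative to the tail itself. An operator norm bound then reduces the Fredholm determinant to the exponential of its trace, which is the mechanism proposed in [4]. Complete proofs are in the Supplementary Material.

In conclusion, above one dimension the type of the extreme value law depends on the shape of the minimum, and the Gumbel law of the harmonic trap is not universal at zero temperature. We have not treated traps with several minima. Nor have we determined $p_{\max}$ for $d\geq2$ when $W$ is a polynomial but $V$ is not smooth, or for singular minima with $\gamma\le d+1$.

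---

# Supplementary Material

Throughout, $\hbar$ is small. Constants are independent of $\hbar$, and $\|\cdot\|$ is the $L^2$ norm or the operator norm.

## A. Scaled Hamiltonians and plane waves

**Scaled potentials.** Put $V_0=W$. By (H3), $W(\delta_ry)=rW(y)$, and $V\asymp[x]$ for $[x]\le1$. The bounds in (H1) are invariant under $V\mapsto V_r$. By Arzelà–Ascoli, $W$ is therefore smooth off the origin and satisfies them too. They also give $|r\partial_r\ln V(\delta_rx)|\le C$, so $V$ grows at most polynomially.

Take $\sigma\le1$. Uniformly in $0\le r\le1$, the $V_r$ are locally bounded and, for some $\sigma'\ge1$,
$$c[y]^\sigma\le V_r(y)\le C[y]^{\sigma'},\qquad|\partial^\beta V_r|\le C_\beta[y]^{-\langle\beta\rangle}V_r\qquad([y]\ge1). \tag{A1}$$

Call an operator *admissible* if it has the form
$$L=T+U,\qquad T=v\cdot D+\sum_ig_iD_i^2,\qquad U=\lambda V_r,$$
with $\lambda\ge0$, $0\le r\le1$, and the $g_i$ all positive or all zero. Put $\tau=1+|v|+|g|$.

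Such an $L$ is essentially self-adjoint on $C_c^\infty$. For $g_i>0$ this is the standard result for continuous nonnegative potentials. For $g=0$, any element of the domain of the adjoint is approximated in graph norm by cutting off and mollifying.

**The forbidden region.** The next lemma adapts the elliptic parametrix to a sharp spectral projection.

**Lemma 1.** *Let $R\ge1$, $E_1\in\mathbb R$ and $\Gamma>0$. Let $\psi$ be smooth and supported in $\{[y]\le4R\}$, with $|\partial^\beta\psi|\le C_\beta R^{-\langle\beta\rangle}$. Suppose $U$ is smooth near $\operatorname{supp}\psi$, and that on this support*
$$U-E_1\ge\Gamma,\qquad|\partial^\beta U|\le C_\beta R^{-\langle\beta\rangle}(U-E_1)\quad(\beta\ne0).$$
*Then for every $J\ge1$,*
$$\|1(L\le E_1)\psi\|\le C_JR^{Q/2}\Big(\frac{\tau}{\Gamma R^{1/\alpha_d}}\Big)^J. \tag{A2}$$

*Proof.* For $E\le E_1$ put $Z=-T(U-E)^{-1}$, $w(E)=(U-E)^{-1}\sum_{j<J}Z^j\psi$ and $h(E)=Z^J\psi$. Then $\psi=(L-E)w(E)+h(E)$. Each factor $Z$ contains a derivative and a factor $(U-E)^{-1}$, so Leibniz's rule gives
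$$\|\partial_E^lh\|\le C_JR^{Q/2}(\tau R^{-1/\alpha_d})^J(\Gamma+E_1-E)^{-J-l},\qquad l=0,1.$$

Divide $(E_0,E_1]$ into $m$ equal intervals $(e_{j-1},e_j]$, with spectral projections $P_j$. Then
$$P_j\psi=P_j(L-e_j)w(e_j)+P_jh(e_j).$$
The first terms are mutually orthogonal and of norm $O(1/m)$, so their sum tends to zero as $m\to\infty$. Abel summation gives
$$\Big\|\sum_jP_jh(e_j)\Big\|\le\|h(E_0)\|+\int_{E_0}^{E_1}\|h'(E)\|\,dE.$$
Let $m\to\infty$, and then $E_0\to-\infty$. ∎

**Plane waves as vectors.** Fix $\chi\in C_c^\infty(\{[y]<2\})$ with $0\le\chi\le1$ and $\chi=1$ near $\{[y]\le1\}$. Put $\chi_R=\chi\circ\delta_{1/R}$. Call $\psi_R$ a *shell function* if it is as in Lemma 1 and vanishes for $[y]<R$. An example is $\chi_{2R}-\chi_R$.

By (A1), Lemma 1 applies to shell functions in two ways.

- For any $\lambda$, we may take $E_1=-u$ and $\Gamma=u>0$.
- For $\lambda=1$, we may take $E_1=\Gamma=cR^\sigma/2$.

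Let $F$ be bounded, with $|F(E)|\le Ce^{-aE}$ for $E\ge0$ and some $a>0$. Splitting the spectrum at $cR^\sigma/2$ gives, for $\lambda=1$ and every $m$,
$$\|F(L)\psi_R\|\le C_m\tau^{C_m}R^{-m}. \tag{A3}$$

Summing over dyadic shells, we see that $F(L)\mathbf 1:=\lim_{R\to\infty}F(L)\chi_R$ exists in $L^2$. For arbitrary $\lambda$ the same is true when $F$ is supported in some $(-\infty,-u]$ with $u>0$. The vector $F(L)e_k$, where $e_k=e^{ik\cdot y}$, is defined likewise, since $e_{-k}Le_k$ is admissible up to an additive constant. These limits are uniform for bounded $\tau$ and $k$.

Define a measure $\nu_L$ and its tail $\rho_L$ by
$$\int|F|^2d\nu_L=(2\pi)^{-d}\|F(L)\mathbf 1\|^2,\qquad\rho_L(u)=\nu_L((-\infty,-u]).$$
For $\lambda=1$ and $b<\infty$, (A3) gives
$$\int f_b^{1/2}d\nu_L\le C\tau^C. \tag{A4}$$
For $s\ge0$ and $0<\eta\le\frac12$, we bound $f_b(s+E)$ on either side of $E=-(1\pm\eta)s$ and obtain
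$$(1-e^{-b\eta s})\rho_L((1+\eta)s)\le\int f_b(s+E)\,d\nu_L(E)\le\rho_L((1-\eta)s)+C\tau^Ce^{-b\eta s/2}. \tag{A5}$$

**Kernel and density.** Put $s=s(p)=(|p|^2-1)/2\epsilon$. Conjugate by $e^{ip\cdot x/\hbar}$ and set $x=\delta_\epsilon y$. Since $\hbar=\epsilon^{1+1/\alpha}$, the operator $(H-\frac12)/\epsilon$ becomes $s+L_p$, where
$$L_p=\sum_ip_i\,\epsilon^{\frac1\alpha-\frac1{\alpha_i}}D_i+\frac12\sum_i\epsilon^{1+\frac2\alpha-\frac2{\alpha_i}}D_i^2+V_\epsilon. \tag{A6}$$
The kernel of the scaled momenta in Theorem 1 is therefore
$$K_\hbar(k,k')=(2\pi)^{-d}\big\langle f_b^{1/2}(L_\omega)e_k,\ f_b^{1/2}(L_\omega)e_{k'}\big\rangle. \tag{A7}$$
To justify (A7), compute the kernel of $\chi_Rf_b(L_\omega)\chi_R$ and let $R\to\infty$.

In polar coordinates $dp=\epsilon|p|^{d-2}ds\,d\omega$. Hence the mean number of particles with $s(p)>s_1$ is
$$\mathcal N(s_1)=M\int d\omega\int_{s_1}^\infty|p|^{d-2}\varrho(p)\,ds,\qquad\varrho(p)=\int f_b(s+E)\,d\nu_{L_p}(E). \tag{A8}$$
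We will often use that $|p|\le\sqrt{3s}$ for $s\ge1$.

## B. Convergence of the kernel near the edge

Let $\mathcal L_v=v\cdot D+W$. In the coordinates $y=z+tv$ we have $dy=|v|\,dz\,dt$ and $\mathcal L_v=e^{-i\Phi}(-i\partial_t)e^{i\Phi}$. So the unitary map
$$\psi\mapsto(2\pi)^{-1/2}\int e^{-iEt+i\Phi(z,t)}\psi(z+tv)\,dt$$
turns $\mathcal L_v$ into multiplication by $E$ on $L^2(|v|\,dz\,dE)$.

For large $|t|$ we have $W(z+tv)\ge c|t|^\alpha$ and $|\partial_tW|\le CW/|t|$. One integration by parts therefore shows that (1) converges. It also shows that inserting $\chi_R(z+tv)$ and letting $R\to\infty$ gives the same value. Thus $F(\mathcal L_v)e_k$ is mapped to
$$(2\pi)^{1/2}F(E)\,e^{ik\cdot z}A_{v,z}(v\cdot k-E).$$
It follows that (A7), with $\mathcal L_v$ in place of $L_\omega$, equals (2). It also follows that $\rho_{\mathcal L_v}=\rho_v$.

Under the hypotheses of Theorem 1, $L_\omega\psi\to\mathcal L_v\psi$ for every $\psi\in C_c^\infty$. Convergence on a common core implies strong resolvent convergence. This in turn gives strong convergence of any bounded, piecewise continuous function of the operators whose finitely many jumps are not eigenvalues of the limit [12, §VIII.7].

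The operator $\mathcal L_v$ has no eigenvalues. Hence, for fixed $R$,
$$f_b^{1/2}(L_\omega)\chi_Re_k\to f_b^{1/2}(\mathcal L_v)\chi_Re_k.$$
The convergence is locally uniform in $k$, because bounded sets of $k$ give precompact sets of vectors. By (A3) the cutoff can be removed uniformly in $\hbar$. So $K_\hbar\to K$ locally uniformly.

By Hadamard's inequality, the Fredholm series for the Laplace functionals converge term by term. This proves convergence in law. The statements about $\mathcal F$ are proved at the end of Section C.

## C. Power-law tail of the density

In the rest of the paper $\alpha=\alpha_1$.

**Lemma 2.** *For admissible $L$ with bounded $\tau$ and $\lambda>0$, we have $\rho_L(1)\le C\lambda^2$. If $\lambda\to0$, $r\to0$, and the coefficients of $T$ tend to those of $v\cdot D$, then $\rho_L(1)/\lambda^2\to\kappa(v)$.*

*Proof.* Let $F(E)=E^{-1}1(E\le-1)$. Then
$$1(L\le-1)\chi_R=F(L)T\chi_R+\lambda F(L)V_r\chi_R.$$
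Both $T\chi_R$ and $R^{-\sigma'}V_r(\chi_{2R}-\chi_R)$ are shell functions. By Lemma 1, the first term tends to zero as $R\to\infty$. Also by Lemma 1, $F(L)V_r\chi_R$ converges at a rate that is uniform in $\lambda\ge0$ and $r$. Call its limit $F(L)V_r$. This vector is bounded, and
$$\rho_L(1)=(2\pi)^{-d}\lambda^2\|F(L)V_r\|^2.$$

In the stated limit, $L\to v\cdot D$ in the strong resolvent sense, and $-1$ is not an eigenvalue of $v\cdot D$. Moreover $V_r\chi_R\to W\chi_R$ in $L^2$ for fixed $R$. Hence $F(L)V_r\to F(v\cdot D)W$.

Since $\chi_RW\to W$ as tempered distributions, this limit has Fourier transform $F(v\cdot q)\hat W(q)$. Plancherel's formula and $|\hat W(-q)|=|\hat W(q)|$ give (8). ∎

In particular $\kappa$ is bounded for $|v|\le1$.

The distribution $\hat W$ is quasi-homogeneous and smooth off the origin. If $W$ is not a polynomial, $\hat W$ is nonzero on a nonempty open set invariant under $\delta_r$ and $q\mapsto-q$. For $v=\bar\omega\ne0$ we have $v\cdot\delta_rq=r^{1/\alpha}v\cdot q$, so this set meets $\{v\cdot q>1\}$. Therefore $\kappa(v)>0$.

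**Rescaling.** Let $p=|p|\omega$, $s=s(p)\ge1$ and $s/2\le u\le2s$. Put $r'=(|p|/u)^\alpha$ and $r=\epsilon r'$, so that $r\le C\epsilon$. The substitution $y\to\delta_{r'}y$ turns $L_p/u$ into
$$L=\sum_i\omega_i\,r^{\frac1\alpha-\frac1{\alpha_i}}D_i+\frac{\epsilon u}{2|p|^2}\sum_ir^{\frac2\alpha-\frac2{\alpha_i}}D_i^2+\frac{r'}uV_r.$$
Here $\tau$ is bounded, and $\rho_{L_p}(u)=r'^{\,Q}\rho_L(1)$. Moreover $r'^{\,Q}(r'/u)^2=|p|^{\gamma-1}u^{-\gamma-1}$.

Apply Lemma 2. For $b<\infty$, apply also (A5) and then let $\eta\to0$. For every $b$ we obtain
$$\varrho(p)\le C|p|^{\gamma-1}s^{-\gamma-1}\qquad(s\ge1), \tag{C1}$$
$$s^{\gamma+1}\varrho(p)\to\kappa(\bar\omega)\qquad\text{if }\hbar\to0,\ s\to\infty,\ \epsilon s\to0. \tag{C2}$$

Suppose $\gamma>d+1$. By (C1), the mean number of particles with $|p|\ge2$ is at most
$$CM\int_{1/\epsilon}^\infty(\epsilon s)^{\frac{d+\gamma-3}2}s^{-\gamma-1}ds\le CM\epsilon^\gamma=C\hbar^{\gamma-d-1}\to0. \tag{C3}$$

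**One dimension.** Here $M=1$ and $\gamma=2\alpha+2$. By (C1) and (C3), $\mathcal N(S)\le CS^{-\gamma}+o(1)$. Gap probabilities on bounded intervals $(s,S)$ converge by Section B. Letting $S\to\infty$ gives the convergence to $\mathcal F(s)$.

The same rescaling turns $\mathcal L_1/u$ into $D+u^{-\alpha-1}W$. When $W$ is not a polynomial, Lemma 2 and (A5) then give $K(k,k)\sim\kappa(1)k^{-\gamma-1}$. If $\ell=\int_s^\infty K(k,k)\,dk$, then $\ell-\ell^2/2\le1-\mathcal F(s)\le\ell$. Hence $1-\mathcal F(s)\sim\kappa(1)s^{-\gamma}/\gamma$. This completes the proof of Theorem 1. ∎

## D. Poisson approximation and the Fréchet law

Put $\mathcal H_0=(\hbar^2|D|^2-1)/2\epsilon$ and $\mathcal H=\mathcal H_0+V/\epsilon$, in the original variable $x$. The next proof uses the semigroup solution of Sylvester's equation [13], with an extra factor to absorb the unbounded potential.

**Lemma 3.** *For $s\ge1$, $\|f_b^{1/2}(\mathcal H)\,1(\mathcal H_0>s)\|\le Cs^{-1/2}$.*

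*Proof.* Let $\Pi=1(\mathcal H\le s/2)$. Since $\|f_b^{1/2}(\mathcal H)(1-\Pi)\|\le e^{-bs/4}$, it suffices to bound $\Pi\psi$. We may assume that $\|\psi\|=1$ and that the Fourier transform of $\psi$ is smooth, with compact support in $\{\mathcal H_0>s\}$.

In the variable $y=\delta_{1/\epsilon}x$, put $\tilde U=\chi+(1-\chi)V_\epsilon$ and $F_t=e^{-t\tilde U}$. By (A1),
$$\tilde U\ge c,\qquad|\partial_y^\beta\tilde U|\le C_\beta\tilde U,\qquad|V/\epsilon-\tilde U|\le C.$$
So every $y$-derivative of $F_t$ is bounded uniformly in $t\ge0$.

Now $\hbar\partial_{x_i}=\hbar\epsilon^{-1/\alpha_i}\partial_{y_i}$, and $\hbar\epsilon^{-1/\alpha_i}\le\epsilon$. Therefore the operator $B_t=[\mathcal H_0,F_t]+(V/\epsilon-\tilde U)F_t$ satisfies
$$\|B_t\varphi\|\le C(\|\hbar D\varphi\|+\|\varphi\|).$$

Differentiate $\Pi e^{t\mathcal H}F_te^{-t\mathcal H_0}\psi$, which tends to zero as $t\to\infty$. This gives
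$$\Pi\psi=-\int_0^\infty\Pi e^{t\mathcal H}B_te^{-t\mathcal H_0}\psi\,dt.$$
The norm of the integrand is at most
$$Ce^{ts/2}\sup_{E\ge s}\sqrt E\,e^{-tE}\le Ct^{-1/2}e^{-ts/4}.$$
Its integral is $O(s^{-1/2})$. ∎

Let $K_1$ be the momentum kernel restricted to $\{s(p)>s_1\}$. It is a positive operator with trace $\mathcal N(s_1)$. By Lemma 3 its norm is $O(1/s_1)$. The probability that this region is empty is $\det(I-K_1)$, and $-\ln\det(I-K_1)$ lies between $\operatorname{Tr}K_1$ and $\operatorname{Tr}K_1/(1-\|K_1\|)$. Consequently,
$$s_1\to\infty,\quad\mathcal N(s_1)\to\ell\quad\Longrightarrow\quad\mathrm{Prob}\big(p_{\max}^2\le1+2\epsilon s_1\big)\to e^{-\ell}. \tag{D1}$$

**Proof of Theorem 3.** We have $M\to\infty$ and $\epsilon M^{1/\gamma}=\hbar^{1-(d+1)/\gamma}\to0$. The threshold in (7) thus corresponds to $s_1=M^{1/\gamma}(t+o(1))$.

In (A8), discard $|p|\ge2$ by (C3), and substitute $s=M^{1/\gamma}t'$. By (C1), (C2) and dominated convergence,
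$$\mathcal N(s_1)\to\int\kappa(\bar\omega)\,d\omega\int_t^\infty t'^{-\gamma-1}dt'.$$
Now (D1) gives (7). ∎

## E. Smooth traps

**Preliminary bounds.** Let $V$ be smooth at the origin. Since $V$ grows at most polynomially, Taylor's formula gives, for every large $n'$ and all $y$,
$$V_\epsilon(y)=\sum_{|\beta|<n'}c_\beta\,\epsilon^{\langle\beta\rangle-1}y^\beta+O\big(\epsilon^{n'/\alpha_d-1}|y|^{n'}\big). \tag{E1}$$
By (H3), $c_\beta=0$ for $\langle\beta\rangle<1$, and $W=\sum_{\langle\beta\rangle=1}c_\beta y^\beta$. Positivity of $W$ forces every $\alpha_i$ to be an even integer.

All derivatives of $V_r$ are now locally bounded, uniformly in $r$. This follows from (H1) for $\langle\beta\rangle<1$, and from scaling for $\langle\beta\rangle\ge1$. So Lemma 1 applies to $\chi$ itself as well as to the shells. For $\lambda=1$ and all large $m$, it gives the first bound below, and the second follows with (A5):
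$$\rho_L(u)\le C_m(\tau/u)^{m}\quad(u\ge1),\qquad\varrho(p)\le C_ms^{-m}\quad(s\ge2). \tag{E2}$$

**Lemma 4.** *Let $v=\bar\omega\ne0$. For every $a>0$,*
$$\int e^{-aE}d\nu_{\mathcal L_v}(E)=\int\frac{dy}{(2\pi)^d}\exp\Big(-\int_{-a/2}^{a/2}W(y+it'v)\,dt'\Big), \tag{E3}$$
*and this is bounded uniformly in $v$. The function $\Lambda$ is positive and strictly decreasing, and it decays faster than any exponential. There is $u_0$ such that $\Lambda^{1/m}$ is Lipschitz on $[u_0,\infty)$ for every integer $m\ge2$.*

*Proof.* In $t$, the phase $\Phi$ is a polynomial of odd degree $\alpha+1\ge3$ with positive leading coefficient. We may therefore move the contour in (1) to $\operatorname{Im}t=a/2$. With $y=z+tv$ and $t$ real,
$$2\operatorname{Im}\Phi(z,t+ia/2)=\int_{-a/2}^{a/2}W(y+it'v)\,dt'.$$
Plancherel's formula in $u$ now gives (E3).

For bounded $y'$ we have $\operatorname{Re}W(y+iy')\ge W(y)/2-C$, because the terms involving $y'$ have lower quasi-homogeneous degree in $y$. This proves the uniform bound, and hence the decay of $\Lambda$. The shifted contour also shows that $A_{v,z}$ is entire and not identically zero. So $\rho_v>0$ everywhere.

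Next choose $a=1/|v|\ge1$. Then $|t|\le a|y|$, and $dt$ is $a$ times arc length. For $u\ge u_0:=C+1$ we get
$$|\partial_u^lA_{v,z}(u)|\le C_l\,a^{l+1}e^{-a/2}\int_{z+\mathbb Rv}(1+|y|)^le^{-W(y)/4}\,|dy|\le C_l'(1+|z|)^{-d},$$
uniformly in $v$. By (4), all derivatives of $\Lambda$ are bounded on $[u_0,\infty)$.

The Landau–Kolmogorov inequality on a half-line [14] states that $\|g'\|_\infty\le C_m\|g\|_\infty^{1-1/m}\|g^{(m)}\|_\infty^{1/m}$. Applied on $[s,\infty)$, it gives $|\Lambda'(s)|\le C\Lambda(s)^{1-1/m}$. ∎

**Comparison with the limiting density.** The main estimate has a small relative error and an arbitrarily small absolute error.

**Lemma 5.** *For every $N$ there is $\eta\in(0,\frac13)$ with the following property. Put $\xi=\epsilon^\eta$. If $p=|p|\omega$, $v=\bar\omega\neq0$, $1\le|p|\le1+\epsilon^{1/2}$ and $2\le u\le1/\xi$, then*
$$\sqrt{\rho_v(u+\xi)}-\xi\sqrt{\rho_v(u)}-C\epsilon^N\le\sqrt{\rho_{L_p}(u)}\le(1+\xi)\sqrt{\rho_v(u-\xi)}+C\epsilon^N. \tag{E4}$$

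*Proof.* Below, $C_N$ denotes exponents that depend on $N$ but not on $\eta$ or $m$.

*Step 1: decomposition.* By (A6) and (E1),
$$L_p=\mathcal L_v+\epsilon^{\eta_0}B+\mathcal R,\qquad|\mathcal R(y)|\le C\epsilon^{N+1}|y|^{n'}.$$
Here $\eta_0\in(0,1]$ depends only on the exponents, and $\mathcal R$ is a multiplication operator. The differential operator $B$ has order at most two. Its coefficients are polynomials whose degrees and coefficients are bounded in terms of $N$.

*Step 2: the propagator.* Put $R=\xi^{-2\alpha}$, so that $\chi_R$ is supported in $|y|\le C\xi^{-2}$. With the polynomial $S(t,y)=\int_0^tW(y+t'v)\,dt'$, we have
$$e^{it\mathcal L_v}\psi=e^{iS}\psi(y+tv).$$
Let $\tilde B=e^{-iS}Be^{iS}$, whose coefficients are polynomials in $(t,y)$. Define $a_0=\chi_R(y+tv)$, and for $j\ge1$ solve the transport equations
$$(\partial_t-v\cdot\nabla)a_j=i\tilde Ba_{j-1},\qquad a_j|_{t=0}=0.$$
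Integrating along the characteristics shows by induction that
$$a_j=\sum_{|\beta|\le2j}q_{j\beta}(t,y)\,(\partial^\beta\chi_R)(y+tv). \tag{E5}$$
The $q_{j\beta}$ are polynomials independent of $R$, with bounded degrees and coefficients.

Choose $J$ with $(J+1)\eta_0\ge N+1$, and put $w=e^{iS}\sum_{j\le J}\epsilon^{j\eta_0}a_j$. Then
$$(\partial_t-iL_p)w=-i\epsilon^{(J+1)\eta_0}e^{iS}\tilde Ba_J-i\mathcal Rw.$$
By Duhamel's formula,
$$\|e^{itL_p}\chi_R-w(t)\|\le C\epsilon^{N+1}(\xi^{-2}+|t|)^{C_N}. \tag{E6}$$

*Step 3: a smooth spectral cutoff.* Let $u'\in\{u-\xi,u\}$. Choose $0\le f\le1$, supported in $[-3/\xi,-u']$ and equal to $1$ on $[-2/\xi,-u'-\xi]$, with $|f^{(l)}|\le C_l\xi^{-l}$. Write $f(E)=\int\hat f(t)e^{itE}dt$. Then $\int|\hat f||t|^ldt\le C_l\xi^{-l-2}$. Integrating (E6) against $\hat f$ gives
$$f(L_p)\chi_R-f(\mathcal L_v)\chi_R=\sum_{j=1}^J\epsilon^{j\eta_0}\int\hat f(t)e^{iS}a_j\,dt+O(\epsilon^{N+1}\xi^{-C_N}). \tag{E7}$$

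*Step 4: the corrections are relatively small.* Since $v=\bar\omega$, we have $(v\cdot\nabla)^l\partial^\beta\chi_R=O(R^{-l/\alpha})=O(\xi^{2l})$. In (E5), expand $(\partial^\beta\chi_R)(y+tv)$ in $t$ to order $m$. The remainder is $O((\xi^2|t|)^m)$ and is supported in $|y|\le C\xi^{-2}+|t|$. It contributes $O(\xi^{m-C_N})$ to (E7).

The other terms form a finite sum
$$\epsilon^{\eta_0}\sum_lb_l(y)\int\hat f(t)(it)^le^{iS(t,y)}dt,\qquad|b_l(y)|\le C\xi^{2l-C_N}.$$
The integral here is exactly $f^{(l)}(\mathcal L_v)\mathbf 1$. Indeed, it is the pointwise limit of $f^{(l)}(\mathcal L_v)\chi_{R'}$ as $R'\to\infty$. Since $f^{(l)}$ is supported below $-u'$, its norm is at most $C\xi^{-l}\|1(\mathcal L_v\le-u')\mathbf 1\|$. The whole sum is therefore bounded by
$$C\epsilon^{\eta_0}\xi^{-C_N}\|1(\mathcal L_v\le-u')\mathbf 1\|.$$

*Step 5: conclusion.* Choose $\eta<\frac13$ with $(C_N+2)\eta\le\eta_0$, and then choose $m$ large. By (A3), replacing $\chi_R$ by $\mathbf 1$ costs less than any power of $\xi$. We obtain
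$$\|f(L_p)\mathbf 1-f(\mathcal L_v)\mathbf 1\|\le\xi\,\|1(\mathcal L_v\le-u')\mathbf 1\|+C\epsilon^N.$$
By (E2), the spectrum below $-2/\xi$ also contributes less than any power of $\xi$, for both operators. The choice $u'=u-\xi$ now gives the upper bound in (E4), and $u'=u$ gives the lower bound. ∎

Fix $N$ such that $M\epsilon^{2N-1}\to0$. By (E2), the range $s>1/\xi$ contributes $o(1)$ to (A8). In the remaining range, $|p|\le1+\epsilon^{1/2}$.

**Proof of Theorem 2(a).** Fix $\ell>0$ and define $s_\ell$ by $M\Lambda(s_\ell)=\ell$. By Lemma 4, $s_\ell\to\infty$ and $s_\ell=O(\ln M)$.

Choose $m$ with $M^{1/m}\xi\to0$. Since $\Lambda^{1/m}$ is Lipschitz, $M\Lambda(s_\ell+O(\xi))\to\ell$.

The threshold $|p|=1+\epsilon s_\ell$ corresponds to $s_1=s_\ell+O(\xi)$. In (E4) put $u=s(p)$, and take $L^2$ norms over $(s,\omega)\in[s_1,1/\xi]\times S^{d-1}$. Minkowski's inequality gives $\mathcal N(s_1)\to\ell$. By (D1), $\mathrm{Prob}(p_{\max}\le1+\epsilon s_\ell)\to e^{-\ell}$.

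This holds for every $\ell$, and both functions in (5) are monotone in $s$. The convergence is therefore uniform. ∎

**Proof of Theorem 2(b).** The threshold corresponds to $s_1=b^{-1}[\ln(MC_b/b)+t]+o(1)$. Combine (E4), (E2), and (E3) with $a=2b$. For $1\le|p|\le1+\epsilon^{1/2}$ this gives
$$\rho_{L_p}(u)\le Ce^{-2bu}+C\epsilon^{2N}\qquad(u\ge2).$$

Put $u_1=(N/b)\ln(1/\epsilon)$. The part of $\nu_{L_p}$ below $-u_1$ has mass $O(\epsilon^{2N})$, so it contributes $o(1)$ to (A8). The remaining part $\nu'$ satisfies $\nu'((-\infty,-u])\le Ce^{-2bu}$ for all $u\ge2$. Together with (A4), this shows that $e^{-bE}$ is uniformly integrable with respect to $\nu'$.

The argument of Section B shows that $\nu'\to\nu_{\mathcal L_{\bar\omega}}$ vaguely as $\hbar\to0$ and $p\to\omega$. Hence
$$e^{bs}\int f_b(s+E)\,d\nu'(E)=\int\frac{d\nu'(E)}{e^{bE}+e^{-bs}}$$
is bounded, and it converges to (E3) with $a=b$ whenever $s-s_1$ is fixed. By dominated convergence,
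$$\mathcal N(s_1)=(1+o(1))\,MC_b\,e^{-bs_1}/b+o(1)\to e^{-t}.$$
Now apply (D1). ∎

## F. Asymptotics of $\Lambda$ and proof of the Corollary

Part 1 is Theorem 3 with $Q=d/\alpha$. For the other parts, let $W=|y|^{2n}$, and put $\theta=\pi/2n$, $h=\sin\theta$ and $\theta'=\frac\pi2-\theta$.

**The saddle points.** The function $A_{v,z}$ is real, because $\Phi$ is odd in $t$. Rescale $t$ and $z$ by $u^{1/2n}$, and put $\Omega=u^{1+1/2n}$. Then
$$\Lambda''(u)=\frac{|S^{d-1}|\,u^{\frac{d+1}{2n}}}{(2\pi)^{d+1}}\int_{\mathbb R^{d-1}}dz\,\Big(\int_{\mathbb R+ih}e^{i\Omega\Psi(t,z)}dt\Big)^2,\qquad\Psi=t+\int_0^t(t'^2+|z|^2)^ndt'. \tag{F1}$$

We claim that on this contour $\operatorname{Im}\Psi$ attains its minimum only at $z=0$ and $t=t_\pm:=\pm\cos\theta+ih$. Write $t=y_1+ih$, $y=(y_1,z)$ and $\operatorname{Im}\Psi=h+Y$. The function $Y$ is homogeneous of degree $2n+1$ in $(y,h)$, and it grows like $h|y|^{2n}$. At the claimed points $Y=-h/(2n+1)$.

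Let $w=t^2+|z|^2$. At a minimum, $\partial_{y_1}Y=\operatorname{Im}w^n=0$, and Euler's identity gives $(2n+1)Y=h\operatorname{Re}w^n$. So $w^n$ is real and $w^n\le-1$.

Write $w=(a+ia')^2$ with $a,a'$ real. Then
$$a^2-a'^2=|y|^2-h^2,\qquad aa'=y_1h.$$
If $|a'|>h$, then $|a|>|y|$, which contradicts the second equation. So $|a'|\le h$. On the other hand, $\arg(a+ia')$ is an odd multiple of $\theta$, so $|a'|\ge|w|^{1/2}h\ge h$. Thus $|a'|=h$ and $|w|=1$. It follows that $|y|=|y_1|=\cos\theta$, which proves the claim.

**Laplace's method.** Put $\zeta=-it_\pm=e^{\mp i\theta'}$, so that $\operatorname{Re}\zeta=\operatorname{Re}\zeta^{-1}=h>0$. Near $(t_\pm,0)$, up to cubic terms,
$$i\Psi=-\frac{2n}{2n+1}\zeta-\frac n\zeta(t-t_\pm)^2-\frac{n}{(2n-1)\zeta}|z|^2.$$
Expand the square in (F1) as a double integral. Laplace's method then gives one Gaussian term for each pair $(\zeta,\zeta')$, and all these terms have the same exponential size. Each of the two integrations from $\Lambda''$ to $\Lambda$ divides such a term by $(\zeta+\zeta')s^{1/2n}$. Hence
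$$\Lambda(s)=C'_{n,d}\,s^{-a_{n,d}}\sum_{\zeta,\zeta'}\frac{\zeta^{1/2}\zeta'^{1/2}\,(1+o(1))}{(\zeta+\zeta')^2\,(\zeta^{-1}+\zeta'^{-1})^{\frac{d-1}2}}\exp\Big(-\frac{2n(\zeta+\zeta')}{2n+1}s^{1+\frac1{2n}}\Big),$$
where
$$a_{n,d}=\frac{(d+1)(2n-1)}{4n}+\frac1n,\qquad C'_{n,d}=\frac{|S^{d-1}|}{(2\pi)^{d+1}}\Big(\frac\pi n\Big)^{\frac{d+1}2}(2n-1)^{\frac{d-1}2}.$$

Put $X(s)=\frac{4nh}{2n+1}s^{1+1/2n}$ and $C_{n,d}=2(2h)^{-(d+3)/2}C'_{n,d}$. For $n\ge2$ the four terms add up to
$$\Lambda(s)=C_{n,d}\,s^{-a_{n,d}}e^{-X}\Big[1+h^{\frac{d+3}2}\cos\Big(X\cot\theta-\frac{d-3}2\theta'\Big)+o(1)\Big]. \tag{F2}$$
For $n=1$ there is a single saddle point, and the bracket is replaced by $\frac12+o(1)$. This agrees with Eq. (40) of [4].

**The limit laws.** Let $s_\hbar$ solve $MC_{n,d}\,s_\hbar^{-a_{n,d}}e^{-X(s_\hbar)}=1$. Since $X'(s)=2hs^{1/2n}$, we have
$$X\big(s_\hbar+t/X'(s_\hbar)\big)=X(s_\hbar)+t+o(1).$$
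For $n=1$, Eq. (5) gives the Gumbel law. For $n\ge2$, Eqs. (5) and (F2) give (9), with
$$\phi_\hbar=X(s_\hbar)\cot\theta-\frac{d-3}2\theta'.$$
This phase is continuous in $\hbar$ and asymptotic to $\cot\theta\ln M$. So every $G_\phi$ is a subsequential limit.

Suppose that $G_\phi(at+a')=G_{\phi'}(t)$ for all $t$, with $a>0$. The exponential rate of $-\ln G$ forces $a=1$. The mean of the periodic factor then forces $a'=0$, and hence $\phi=\phi'$ modulo $2\pi$. The subsequential limits are thus of different types. By Khintchine's theorem on convergence of types, no affine normalization has a non-degenerate limit.

**The trap $x_1^2+x_2^4$.** Here $\bar\omega=(\omega_1,0)$, $M=\hbar^{-5/6}$, and
$$A_{\bar\omega,z}(u)=|\omega_1|^{-2/3}\,\mathrm{Ai}\big(|\omega_1|^{-2/3}(u+z^4)\big).$$
The Airy asymptotics apply uniformly in $\omega$ and $z$, and give
$$\Lambda''(u)\sim\frac1{8\pi^2}\int d\omega\int\frac{dz}{\sqrt{u+z^4}}\exp\Big(-\frac{4(u+z^4)^{3/2}}{3|\omega_1|}\Big).$$
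The angular integral concentrates in windows of width $u^{-3/4}$ around $\omega=(\pm1,0)$. The $z$ integral concentrates in a window of width $u^{-1/8}$. Integrating twice in $u$, we find
$$\Lambda(s)\sim Cs^{-19/8}e^{-4s^{3/2}/3},\qquad C>0.$$
As for $n=1$, Eq. (5) gives the Gumbel law. This completes the proof of the Corollary. ∎
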